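# Certifying the optimal face of linear programs from inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the data of a linear program must be known to determine its optimal partition. Every entry has its own error tolerance, possibly zero, and $\rho$ is the supremum of the multiples of these tolerances under which the partition cannot change. For every $m\times n$ program with optimal solutions, degenerate or not, we prove that two systems of linear inequalities determine $\rho$ within a factor $3N^2$, where $N=m+n+1$. A factor $N^{1-\alpha}$ is NP-hard to attain for any fixed $\alpha>0$.

We obtain a polynomial-time test, run in exact arithmetic on rounded data, that never accepts a wrong partition. When $\rho>0$, it needs only $2\log_2N+O(1)$ more binary digits of the data than any correct method. It also approximates an interior point of the optimal face with small relative error in every positive variable.

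Finally, suppose that the inexact entries are independent, that the logarithms of their moduli have densities bounded by a constant, and that the columns have random signs. Then the expected number of digits needed is $O(\log N)$, for every sparsity pattern and all magnitudes of the entries.

*Key words:* Linear programming, optimal partition, degeneracy, componentwise condition number, probabilistic analysis.

## 1. Introduction

Let $d=(A,b,c)$, with $A\in\mathbb R^{m\times n}$, be the data of the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

and put $N=m+n+1$. If optimal solutions exist, then one of them is strictly complementary, that is, $x+s>0$ (Goldman and Tucker [10]). The support $\sigma^*(d)$ of its primal part does not depend on the solution chosen. We identify $\sigma^*(d)$ with the optimal partition. It describes both optimal faces, and the strictly complementary solutions form their relative interiors.

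Mehrotra and Ye [15] showed that interior-point algorithms find the partition within the time bound for solving the program, and they proposed this as a reliable way to terminate. They also warned that very small positive variables might keep the partition hidden from a machine of finite precision. This leaves three questions. How many digits determine the partition? Can we tell that we have enough of them? Why should a modest number usually be enough?

To make the questions precise, let $E=(E_A,E_b,E_c)\ge0$ be an array of *tolerances* of the same shape as $d$. Absolute values and inequalities are taken entrywise. Define

$$\rho(d,E)=\sup\{\delta\ge0:\ \text{every } d' \text{ with } |d'-d|\le\delta E \text{ has optimal solutions and } \sigma^*(d')=\sigma^*(d)\}. \tag{1}$$

The tolerances are *relative* if each entry of $d$ is either exact, with tolerance zero, or inexact, with tolerance equal to its modulus. This describes floating-point data in which zeros and structural coefficients are stored without error.

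Small variables do not make $\rho$ small. The equations $x_1=1$, $2x_{j+1}=x_j$ give $x_n=2^{1-n}$, yet no relative perturbation of size less than one changes the partition.

We obtain three results.

1. The radius $\rho$ is determined within a factor $3N^2$ by linear inequalities (Theorem 2). No uniqueness, nondegeneracy, rank or Slater condition is assumed. The underlying Theorem 1 holds for every open convex cone.
2. A polynomial-time test certifies the partition from nearly the fewest possible digits (Theorem 3). For general tolerances, some polynomial loss in $N$ is unavoidable unless P = NP (Theorem 4).
3. In a model with random column signs and independent inexact entries, $\log(1/\rho)$ has an exponential tail beyond $O(\log N)$, for every sparsity pattern (Theorem 5). This holds even after conditioning on the partition.

Throughout, "digits" means digits of the data. The computations on the rounded data are exact.

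The aim of combining polynomial time with nearly minimal data precision is due to Renegar [19]. Filipowski [8] pursued it for sparse programs in symmetric form. For the combinatorial structure of the optimum, the closest results known to us are normwise. Cheung and Cucker [3, 4] treat a unique optimal basis, Cheung, Cucker and Peña [7] treat strata of degenerate cones, and Spielman and Teng [22] analyze termination under dense Gaussian perturbations. Unrestricted perturbations of any size can change the partition of a degenerate program, and they see an exponentially small radius in the example above.

For entrywise perturbations, Rohn [20], Peña [17] and Lewis [13] give exact characterizations of stable solvability. These involve exponentially many sign patterns or nonconvex optimization. Jansson and Rump [12] and Hladík [11] give efficiently checkable sufficient conditions for the stability of an optimal basis. The distance of a square matrix to singularity is NP-hard to compute (Poljak and Rohn [18]), and Rump [21] proved that a spectral radius determines it within a factor $O(n)$. Theorem 1 is a counterpart of Rump's theorem for conic systems. Theorem 5 carries the results of Cheung and Cucker [5, 6] on sparse linear equations over to linear programming, where the submatrix that matters is selected by the data.

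Section 2 treats conic systems. Section 3 applies the result to the optimal partition and proves the hardness bound. Section 4 contains the probabilistic analysis, and Section 5 discusses the limits of the results.

## 2. Measuring the stability of a conic system

Let $H$ and $E\ge0$ be $k\times q$ matrices. Let $C\subset\mathbb R^q$ be a nonempty open convex cone, with closure $\bar C$ and dual cone $C^*$. We call the system

$$Hz=0,\qquad z\in C \tag{2}$$

*stable at* $\delta$ if it has a solution whenever $H$ is replaced by $H+\Delta$ with $|\Delta|\le\delta E$. The solution may depend on $\Delta$.

A *$\lambda$-certificate* consists of $p\in\mathbb R^k_+$, $z^0\in C$ and $g^{i+},g^{i-}\in\bar C$, for $i=1,\dots,k$, such that

$$Hz^0=0,\qquad Hg^{i\pm}=\pm p_ie_i, \tag{3a}$$

$$E\Big(|z^0|+\sum_{i}\big(|g^{i+}|+|g^{i-}|\big)\Big)\le\lambda p. \tag{3b}$$

Here $e_i$ is the $i$th unit vector. The vectors $g^{i\pm}$ repair an error of size $p_i$ in equation $i$, and (3b) bounds the errors to which the repairs are themselves exposed. Some $p_i$ may vanish, so $H$ need not have full row rank. For fixed $\lambda$, all these conditions are convex. The *center* of the certificate is

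$$z=z^0+\tfrac12\sum_i(g^{i+}+g^{i-}),$$

and it solves (2).

**Theorem 1.**

(a) *Let $z$ be the center of a $\lambda$-certificate, and let $\theta=\lambda\delta<1$. For every $|\Delta|\le\delta E$ there is $z'\in C$ such that*

$$(H+\Delta)z'=0,\qquad z'-(1-\theta)z\in\bar C,\qquad(1+\theta)z-z'\in\bar C.$$

(b) *If (2) is stable at $\delta>0$, then it has a $\lambda$-certificate with $\lambda=3k^2/\delta$.*

**Proof.** (a) For $a\in[-1,1]^k$ put

$$z(a)=z^0+\tfrac12\sum_i\big((1-a_i)g^{i+}+(1+a_i)g^{i-}\big).$$

Then $z(a)\in C$ and $(Hz(a))_i=-p_ia_i$. By (3b), $|\Delta z(a)|\le\theta p$.

Define $\Phi_i(a)=(\Delta z(a))_i/p_i$ if $p_i>0$, and $\Phi_i(a)=0$ otherwise. The affine map $\Phi$ takes $[-1,1]^k$ into $[-\theta,\theta]^k$. It therefore has a fixed point $a$, and $|a_i|\le\theta$ for all $i$. The vector $z'=z(a)$ has the required properties. In a row with $p_i=0$, both $Hz'$ and $\Delta z'$ vanish.

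(b) Call $S\subset\{1,\dots,q\}$ *adequate* if, for every $|\Delta|\le\delta E$, the perturbed system has a solution supported in $S$.

A subspace misses the open cone $C$ if and only if its orthogonal complement contains a nonzero element of $C^*$. Also, for fixed $\pi$, the vector $\Delta^T\pi$ ranges over all $w$ with $|w|\le\delta E^T|\pi|$, as in Oettli and Prager [16]. Hence $S$ is not adequate if and only if some $(\pi,w)$ satisfies

$$H^T\pi+w\in C^*\setminus\{0\},\qquad |w_j|\le\delta\,(E^T|\pi|)_j\quad(j\in S). \tag{4}$$

The set of all indices is adequate. Fix a minimal adequate set $S$ and a solution $\hat z$ of (2) supported in $S$. Let

$$I=\{i:\ E_{ij}>0\text{ for some }j\in S\}.$$

*Step 1.* We show that $\pi_I=0$ whenever

$$H^T\pi+w\in C^*,\qquad |w_j|\le\tfrac45\delta\,(E^T|\pi|)_j\quad(j\in S). \tag{5}$$

Suppose that $\pi_I\ne0$. Then $J=\{j\in S:(E^T|\pi|)_j>0\}$ is nonempty. By minimality, some $(\pi',w')$ satisfies (4) for $S\setminus J$. For $\mu>0$ put

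$$(\pi'',w'')=(\pi',w')+\mu(\pi,w).$$

Since $C^*$ is pointed, $H^T\pi''+w''\in C^*\setminus\{0\}$.

For $j\in S\setminus J$ we have $w_j=0$, and $\pi_i=0$ whenever $E_{ij}>0$. The inequality in (4) for this $j$ is thus inherited from $(\pi',w')$. For $j\in J$, as $\mu\to\infty$,

$$|w''_j|\le\tfrac45\mu\delta\,(E^T|\pi|)_j+O(1),\qquad \delta\,(E^T|\pi''|)_j=\mu\delta\,(E^T|\pi|)_j+O(1).$$

So $(\pi'',w'')$ satisfies (4) for $S$ when $\mu$ is large. This contradicts the adequacy of $S$.

It follows that $Hg=e_i$ has a solution supported in $S$ for each $i\in I$. Otherwise some $\pi$ would have $(H^T\pi)_S=0$ and $\pi_i\neq0$, and $(\pi,-H^T\pi)$ would satisfy (5).

*Step 2.* Call $(p,g)$ *admissible* if $p\ge0$, the vectors $g^{i\pm}\in\bar C$ are supported in $S$, $Hg^{i\pm}=\pm p_ie_i$, and $p_i$ and $g^{i\pm}$ vanish for $i\notin I$. Put

$$v(p,g)=\lambda p-E\sum_i\big(|g^{i+}|+|g^{i-}|\big).$$

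If some admissible pair has $v_I>0$, we take for $z^0$ a small positive multiple of $\hat z$. Then (3b) holds in the rows of $I$, and both of its sides vanish in the other rows. This gives the certificate, and it covers the case $I=\emptyset$.

Suppose that no such pair exists. The vectors in $\mathbb R^I$ that are bounded above by some $v(p,g)_I$ form a convex cone that misses the open positive orthant. By separation, there is a nonzero $t\ge0$, supported in $I$, with $t^Tv(p,g)\le0$ for all admissible pairs. Taking $p=e_i$ gives

$$\alpha_i^++\alpha_i^-\ge\lambda t_i\qquad(i\in I), \tag{6}$$

where

$$\alpha_i^\pm=\inf\{t^TE|g|:\ g\in\bar C,\ \operatorname{supp}g\subset S,\ Hg=\pm e_i\}.$$

Each of these convex programs has a feasible point in $C$: add a large multiple of $\hat z$ to a solution supplied by Step 1. Lagrangian duality therefore gives $\pi$ and $h\in C^*$ such that

$$t^TE|g|+\pi^T(Hg\mp e_i)-h^Tg\ge\alpha_i^\pm$$

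for all $g$ supported in $S$. Taking $g=0$ gives $\mp\pi_i\ge\alpha_i^\pm$. Letting $g$ grow along the coordinate axes shows that $(\pi,\,h-H^T\pi)$ belongs to

$$Y=\{(\pi,w):\ H^T\pi+w\in C^*,\ \ |w_j|\le(E^Tt)_j\ \ (j\in S)\}.$$

By (6), for each $i\in I$ the convex set $Y$ contains a segment $L_i$ along which $\pi_i$ varies by at least $\lambda t_i$.

*Step 3.* Choose a point uniformly from each $L_i$, independently, and let $(\pi,w)$ be the sum of these points divided by $k$. Since $Y$ is convex and contains zero, $(\pi,w)\in Y$.

Let $t_i>0$. Given the other choices, $\pi_i$ is uniform on an interval of length at least $\lambda t_i/k=3kt_i/\delta$. Hence

$$\Pr\Big[\,|\pi_i|<\frac{5t_i}{4\delta}\,\Big]\le\frac5{6k}.$$

With positive probability, therefore, $t\le\frac45\delta|\pi|$. For such an outcome $(\pi,w)$ satisfies (5). Step 1 gives $\pi_I=0$, and so $t=0$. This contradiction completes the proof. □

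The fixed point in part (a) is found by solving one system of linear equations, as in the correction step of [15]. When $C$ is the cone of positive definite matrices, the search for a certificate is a semidefinite feasibility problem.

## 3. Certifying the optimal partition and an interior point

Let $\sigma\subset\{1,\dots,n\}$, let $\bar\sigma$ be its complement, and let $I_{\bar\sigma}$ consist of the corresponding columns of the identity matrix. The program has optimal solutions and $\sigma^*(d)=\sigma$ if and only if both of the following systems are solvable:

$$A_\sigma x_\sigma-b\tau=0,\qquad x_\sigma>0,\ \ \tau>0; \tag{7}$$

$$A^Ty+I_{\bar\sigma}s_{\bar\sigma}-c\tau'=0,\qquad s_{\bar\sigma}>0,\ \ \tau'>0. \tag{8}$$

Both have the form (2), with fewer than $N$ rows and at most $N$ columns. Their tolerances are inherited from $d$, and the block $I_{\bar\sigma}$ has tolerance zero.

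For $\sigma=\sigma^*(d)$, let $\kappa(d,E)$ be the infimum of the $\lambda>0$ for which both systems have $\lambda$-certificates. We put $\kappa=\infty$ if there is no such $\lambda$.

**Theorem 2.** *For every program with optimal solutions and all tolerances $E\ge0$,*

$$\frac1{\kappa(d,E)}\ \le\ \rho(d,E)\ \le\ \frac{3N^2}{\kappa(d,E)}.$$

*For given $\sigma$ and $\lambda$, the certificates are found by solving two linear feasibility problems with $O(N^2)$ variables and constraints.*

*Their centers, divided by $\tau$ and $\tau'$, give a strictly complementary solution $(x,y,s)$ for $d$. If $\theta=\lambda\delta<1$, then every $d'$ with $|d'-d|\le\delta E$ has a strictly complementary solution $(x',y',s')$ with*

$$\frac{1-\theta}{1+\theta}\,(x,s)\ \le\ (x',s')\ \le\ \frac{1+\theta}{1-\theta}\,(x,s). \tag{9}$$

**Proof.** As $d'$ ranges over the box $|d'-d|\le\delta E$, the matrix of each system ranges over its own full box. Thus all these programs have partition $\sigma$ if and only if both systems are stable at $\delta$. The two bounds on $\rho$ now follow from parts (a) and (b) of Theorem 1.

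Conditions (3) are homogeneous, so positivity of the sign-restricted coordinates of $z^0$ can be replaced by the lower bound 1. The absolute values in (3b) can be replaced by auxiliary variables that bound them from above. The resulting conditions are linear.

Finally, Theorem 1(a) changes each sign-restricted coordinate by a factor in $[1-\theta,1+\theta]$. Dividing by the perturbed values of $\tau$ and $\tau'$ gives (9). □

We now turn this into a termination test. The true data $d$ may be real. We know only rational $\hat d$, $E$ and $u>0$ such that $|d-\hat d|\le uE$. Fix a rational $\theta\in(0,1)$.

**The test.** Compute $\sigma=\sigma^*(\hat d)$, for example as in [15]. Accept $\sigma$ if systems (7) and (8), formed from $\hat d$, have $(\theta/u)$-certificates. If they do not, or if $\hat d$ has no optimal solution, ask for more accurate data.

**Theorem 3.** *The test runs in polynomial time. If it accepts, then $\sigma^*(d)=\sigma$, and the solution obtained from the certificates is related by (9) to a strictly complementary solution for $d$.*

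*Moreover, let $d$ have optimal solutions and relative tolerances, with rational exact entries and radius $\rho>0$. Let $\hat d$ agree with $d$ in the exact entries and satisfy $|d-\hat d|\le u|\hat d|$ in the others. Then the test, run with the relative tolerances of $\hat d$, accepts whenever*

$$u\le\frac{\theta\min\{\rho,1\}}{4N^2}. \tag{10}$$

**Proof.** The first two statements follow from Theorem 2, applied to $\hat d$ with $\delta=u$.

For the last statement, put $\bar\rho=\min\{\rho,1\}$ and $\delta=3N^2u/\theta$. Since $N\ge3$, condition (10) gives $\delta\le3\bar\rho/4$ and $u\le\bar\rho/36$. If $d'$ is within relative distance $\delta$ of $\hat d$, then in every inexact entry

$$|d'-d|\le(\delta+u)|\hat d|\le\frac{\delta+u}{1-u}\,|d|\le\tfrac45\bar\rho\,|d|.$$

All these programs, including $\hat d$, therefore have partition $\sigma^*(d)$. Both systems formed from $\hat d$ are stable at $\delta$, and Theorem 1(b) supplies the certificates. □

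With $\theta=\frac12$, an accuracy of

$$\log_2(1/\bar\rho)+2\log_2N+3$$

binary digits suffices, and $\rho$ need not be known in advance.

Conversely, suppose that $\rho<u$. Some $d'$ at relative distance less than $u$ from $d$ has another partition or no optimal solution. Every rational $\hat d$ close enough to $d$, with the same exact entries, is then an admissible approximation to both $d$ and $d'$. No correct method can announce a partition from such a $\hat d$. Thus $\log_2(1/\rho)$ digits are necessary.

The test consists of a fixed number of linear programs. It can therefore be made strongly polynomial by the recent algorithms for general linear programming; see Li, Tang and Fang [14] and the work of OpenAI discussed there.

Taking $\lambda=1/u$ in Theorem 2 distinguishes $\rho<u$ from $\rho>3N^2u$ in polynomial time. The next theorem shows that a polynomial gap is necessary.

**Theorem 4.** *Fix $0<\alpha<1$. Given rational $d$, $E\ge0$ and $u$, it is NP-hard to distinguish $\rho(d,E)<u$ from $\rho(d,E)>N^{1-\alpha}u$.*

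**Proof.** Take a 3-CNF formula with $v$ variables and $h$ clauses, and an integer $M\geq1$. Put $\beta_l=\frac13+\frac l{3M}$ for $l=0,\dots,M$. Let $\pi$ have coordinates $\pi_0$, $\xi_i$ and $\eta_{il}$, where $1\le i\le v$. Represent the two literals of variable $i$ by $\xi_i$ and $\pi_0-\xi_i$. Consider the following homogeneous inequalities in $\pi$:

(i) each literal is nonnegative;

(ii) the literals of each clause sum to at least $\pi_0$;

(iii) $\pm(\eta_{il}-\xi_i+\beta_l\pi_0)\ge0$;

(iv) $-\pi_0\ge0$, with one copy for each pair $(i,l)$.

Write them as $A^T\pi\ge0$, and let $b=0$ and $c=0$. In copy $(i,l)$ of (iv), give the coefficient of $\eta_{il}$ tolerance 1. All other tolerances are zero.

A perturbed program has partition $\{1,\dots,n\}$ exactly when its matrix has a positive null vector. By (4), this fails for some perturbation of size $\delta$ exactly when some $\pi$ satisfies (i)–(iii) and $\delta|\eta_{il}|\ge\pi_0$ for all $i,l$, with at least one inequality strict.

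Conditions (i) and (iii) force $\pi_0\ge0$, and they force $\pi=0$ if $\pi_0=0$. If $\pi_0>0$, one of the inequalities (i) is strict. Thus failure at $\delta$ is equivalent to the existence of $\xi\in[0,1]^v$ that satisfies (ii) with $\pi_0=1$ and

$$\delta\,|\xi_i-\beta_l|\ge1\qquad\text{for all } i,l.$$

In particular, there is no failure at $\delta=0$.

If the formula is satisfiable, a satisfying assignment shows that $\rho\le3$.

If it is not, every $\xi$ satisfying (ii) has a coordinate in $[\frac13,\frac23]$. Otherwise each clause would contain a literal greater than $\frac23$, and rounding would satisfy the formula. That coordinate is within $1/(6M)$ of some $\beta_l$, so $\rho\ge6M$.

Since $N=O((v+h)M)$, we can choose $M$ polynomial in $v+h$ with $M\ge N^{1-\alpha}$. Taking $u=4$ completes the reduction. □

## 4. Probabilistic results

We use the following model. Each entry of $(A,b,c)$ is either a fixed real number or a random variable. The random entries $h$ are independent and almost surely nonzero, and each $\ln|h|$ has a density bounded by $\varphi\ge1$. Each column $(A_j,c_j)$ is then multiplied by an independent fair sign. The tolerances are relative, with the fixed entries exact and the random entries inexact.

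Random signs are a standard device in the analysis of the simplex method (e.g., Adler, Karp and Shamir [1]). The model includes these two cases.

- Any sparsity pattern is filled with independent centered Gaussians of arbitrary variances. Here $\varphi=1$, and the extra signs do not change the distribution.
- Any chosen nonzero entries of an arbitrary program are multiplied by independent factors $e^U$, with $U$ uniform on $[-\gamma,\gamma]$ and $0<\gamma\le\frac12$. The columns then receive random signs. Here $\varphi=1/(2\gamma)$.

The programs obtained may be degenerate, and their positive variables may be exponentially small. They may also have optimal solutions only with tiny probability, which is why we prove a conditional bound.

**Theorem 5.** *In this model, let $\sigma$ be any set that is the optimal partition with positive probability. Then, for every $\varepsilon>0$,*

$$\Pr[\,\rho<\varepsilon\mid\sigma^*=\sigma\,]\le30\,\varphi N^6\varepsilon .$$

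*If the fixed entries are rational, the conditional expected number of binary digits needed by the test, with $\theta=\frac12$, is at most $8\log_2N+\log_2\varphi+O(1)$.*

A union bound over all bases would lose an exponential factor. We instead attach one basis to each solvable sign pattern, in such a way that its distribution does not depend on the values of the random entries.

Let $P$ be a finite ordered set and $V\subset\mathbb R^P$ a subspace. A *basis* of $V$ will mean a set $B\subset P$ for which $z\mapsto z_B$ is a bijection from $V$ to $\mathbb R^B$. A *pattern* of $V$ is a vector $\omega\in\{\pm1\}^P$ that is the sign vector of some $z\in V$.

The following lemma uses the deletion–contraction argument for counting the regions of an arrangement (Zaslavsky [23]). Correspondences of this kind were developed by Gioan and Las Vergnas [9]. We prove the version that we need.

**Lemma 1.** *One can assign to every pattern $\omega$ of $V$ a basis $B(\omega)=\{b_1<\dots<b_\ell\}$ with the following properties.*

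(a) *For all small $\eta>0$, the vector $z\in V$ with $z_{b_i}=\omega_{b_i}\eta^i$ has sign vector $\omega$.*

(b) *The number of patterns assigned to each basis depends only on the family of all bases of $V$.*

**Proof.** We use induction on $|P|$. If $P$ is empty, there is one pattern and one basis.

Otherwise let $j$ be the last element of $P$. Let $V'$ and $V''$ be the projections of $V$ and of $V\cap\{z_j=0\}$ that delete coordinate $j$. The bases of $V$ determine those of $V'$ and $V''$, and they determine which of the following three cases occurs.

If $z_j$ vanishes on $V$, there are no patterns.

If $V=V'\times\mathbb R$, each pattern $\omega'$ of $V'$ has two extensions. We assign to both of them the basis of $\omega'$ together with $j$.

In the remaining case, $z_j$ is a nonzero linear function on $V'$ with kernel $V''$. The vectors of $V'$ with pattern $\omega'$ form a relatively open convex set. Hence $\omega'$ has two extensions if it is also a pattern of $V''$, and one extension otherwise.

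On the vector given by (a) for $\omega'$ in $V'$, the coordinate $z_j$ is a nonzero polynomial in $\eta$. Its sign for small $\eta$ selects one extension, to which we assign the basis of $\omega'$ in $V'$.

If there is a second extension, we assign to it the basis of $\omega'$ in $V''$ together with $j$. Outside coordinate $j$, the vector in (a) differs by $O(\eta^\ell)$ from the corresponding vector of $V''$. The coordinates of the latter are nonzero polynomials of degree less than $\ell$, so their signs are preserved.

This proves (a). In each case the multiplicities are determined by those for $V'$ and $V''$, which proves (b). □

Let $H$ be the matrix of (7) or (8), formed before the signs are applied, and let $E$ be its tolerance matrix. Let $P$ index the sign-restricted coordinates, and let $V$ be the projection of $\ker H$ onto $\mathbb R^P$.

Each minor of $H$ is a polynomial that is affine in every random entry. It is either identically zero or almost surely nonzero. Therefore the rank $r$ of $H$ and the family of bases of $V$ are almost surely constant. Also, $H+\Delta$ has rank at most $r$ whenever $|\Delta|\le\varepsilon E$, because only random entries are perturbed.

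The next lemma concerns one fixed basis. Its estimate of logarithmic derivatives follows the method of Cheung and Cucker [5, 6].

**Lemma 2.** *Fix a basis $B$ of $V$. With probability at least $1-15\varphi N^6\varepsilon$, the following holds. For every pattern $\omega$ with $B(\omega)=B$ and every $|\Delta|\le\varepsilon E$, some $z\in\ker(H+\Delta)$ has $\operatorname{sign}z_P=\omega$.*

**Proof.** Put $T=1/(5N^2\varepsilon)$. We may assume that $T\ge2$ and $r\ge1$, since the claim is trivial otherwise.

The coordinates in $B$ are unrestricted on $\ker H$. Hence there is an almost surely nonsingular $r\times r$ submatrix $M=H_{R,Q}$ with $Q\cap B=\emptyset$. For $b\in B$, let $z^b$ be supported in $Q\cup\{b\}$, with

$$z^b_b=1,\qquad z^b_Q=-M^{-1}H_{R,b}.$$

Then $z^b\in\ker H$.

Consider $\det M$, the cofactors of $M$, and the numerators of the vectors $z^b_Q$ in Cramer's rule. There are at most $1+r(r+|B|)\le N^2$ of these polynomials. For each one, $f$, that is not identically zero, and for each random entry $h$, we require

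$$|h\,\partial f/\partial h|\le T|f|. \tag{11}$$

Fix all the other entries. Then $f$ is constant or has the form $a(h-h_0)$. Failure of (11) implies $|1-h_0/h|<1/T$. This confines $\ln|h|$ to an interval of length

$$\ln\frac{T+1}{T-1}\le\frac3T.$$

There are at most $N^2$ random entries. All the inequalities (11) thus hold, except with probability at most $3\varphi N^4/T=15\varphi N^6\varepsilon$. Assume that they hold.

Let $v$ be one of the vectors $z^b$, or a column of $M^{-1}$ extended by zeros outside $Q$. For $l\in Q$ and a random entry $h_{ij}$ with $i\in R$,

$$\frac{\partial v_l}{\partial h_{ij}}=-(M^{-1})_{li}\,v_j .$$

The function $v_l$ is either identically zero or a quotient of two polynomials that satisfy (11). In both cases, $|h_{ij}\,\partial v_l/\partial h_{ij}|\le2T|v_l|$. Summing over the random entries gives

$$\varepsilon\,|M^{-1}|\,E_R\,|v|\ \le\ 2N^2T\varepsilon\,|v_Q|\ =\ \tfrac25|v_Q|, \tag{12}$$

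where $E_R$ consists of the rows of $E$ in $R$.

Put $K=\varepsilon|M^{-1}|E_{R,Q}$. Summing (12) over the columns of $M^{-1}$ gives a positive vector $w$ with $Kw\le\frac25w$. The spectral radius of $K$ is thus at most $\frac25$, and $M+\Delta_{R,Q}$ is nonsingular.

Define $\tilde z^b$ from $H+\Delta$ as $z^b$ was defined from $H$. Since $H+\Delta$ has rank at most $r$, we have $\tilde z^b\in\ker(H+\Delta)$. Furthermore,

$$\tilde z^b_Q-z^b_Q=-(I+M^{-1}\Delta_{R,Q})^{-1}M^{-1}\Delta_Rz^b .$$

Inequality (12) gives both $|M^{-1}\Delta_Rz^b|\le\frac25|z^b_Q|$ and $K|z^b_Q|\le\frac25|z^b_Q|$. Therefore

$$|\tilde z^b_Q-z^b_Q|\le\tfrac25\sum_{l\ge0}K^l|z^b_Q|\le\tfrac23|z^b_Q|.$$

So $\tilde z^b$ and $z^b$ have the same sign vector, including their zeros.

For small $\eta$, the sign of each coordinate of $\sum_i\omega_{b_i}\eta^iz^{b_i}$ is that of its first nonzero term. These signs are unchanged when every $z^b$ is replaced by $\tilde z^b$. By Lemma 1(a), they equal $\omega$ on $P$. □

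**Proof of Theorem 5.** Let $\omega_1,\dots,\omega_n$ be the column signs. The signed system (7) is solvable exactly when $(\omega_\sigma,+1)$ is a pattern of its subspace $V$. The signed system (8) is solvable exactly when $(\omega_{\bar\sigma},+1)$ is a pattern of its subspace. The same equivalences hold after perturbation.

Every subspace is symmetric about the origin. We may therefore multiply each of these two sign vectors by a further independent fair sign without affecting solvability or stability. The two vectors are then uniformly distributed, independent of each other, and independent of the random entries.

By Lemma 1(b), the number of patterns of each subspace is almost surely constant. Conditioning on $\sigma^*=\sigma$ thus leaves the distribution of the unsigned entries unchanged. Given these entries, each sign vector is then uniform over the patterns of its subspace.

By Lemma 1(b) again, the conditional distribution of the assigned basis does not depend on the entries. So the basis is independent of them, and Lemma 2 applies to it. Each of the two systems is therefore stable at $\varepsilon$, except with conditional probability at most $15\varphi N^6\varepsilon$. Adding the two probabilities proves the tail bound.

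Integrating this bound shows that the conditional expectation of $\log_2(1/\min\{\rho,1\})$ is at most $\log_2(30\varphi N^6)+2$. The last statement now follows from (10). □

## 5. Additional remarks

*Certifying a single variable*

When $\rho=0$, one might still hope to certify those variables whose status is stable. No analogue of Theorem 2 holds for this task unless P = NP.

Given a formula in disjunctive normal form, introduce nonnegative variables with $x_i+\bar x_i=1$ for its literals. For each term, introduce $w_t\geq0$, bounded above by every literal of the term. Finally, let $0\le z\le\sum_tw_t$. Give the literals cost 1, and let these costs be the only inexact data.

For all costs, some truth assignment is optimal. If the formula is a tautology, $z$ is therefore positive in some optimal solution under every perturbation. If it is not, an arbitrarily small perturbation makes a falsifying assignment the only optimal one, and this forces $z=0$. It is thus coNP-hard to distinguish an infinite radius from a zero radius for one variable.

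*The choice of the interior point*

The point in Theorem 2 cannot be replaced by the analytic center of the optimal face. Take $c=0$, a small $\eta>0$, and the constraints

$$x_1-(1-\eta)x_2=1,\qquad x_1-x_2-x_3=0.$$

With $E=|d|$ we have $\rho\ge1$, since a small $x_2$ gives a positive solution as long as the coefficients keep their signs. The analytic center has $x_2>1/(2\eta)$. Replacing $\eta$ by $10\eta$ is a relative perturbation of size $O(\eta)$, but it forces $x_2\le1/(10\eta)$. The center can therefore be arbitrarily sensitive while the partition is stable.

*The role of the random signs*

Theorem 5 fails without the signs. Minimize $\sum_{l=1}^q4^{-l}x_l$ subject to $x_0=\beta$ and $x_l\ge|2x_{l-1}-1|$, written in standard form. Let $\beta$, uniform on $[\frac12,1]$, be the only random entry.

At the optimum, $x_l=|2x_{l-1}-1|$ for all $l$. Otherwise we could lower some $x_l$ by a small $t>0$ and raise each later $x_j$ by $2^{j-l}t$, which reduces the cost. Hence some $x_l$ vanishes exactly when $\beta\in(0,1)$ is a multiple of $2^{-q}$. It follows that $\rho\le2^{1-q}$ almost surely.

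*What remains open*

Theorems 2 and 4 leave a gap between $N^{1-\alpha}$ and $N^2$. The factor $k^2$ enters only in Step 3 of the proof of Theorem 1, where we find a point of a convex set outside $k$ slabs. The affine plank inequality conjectured by Bang, and proved by Ball [2] for symmetric bodies, would reduce this factor to $O(k)$.

We have made no computational experiments. The linear programs for the certificates have $O(N^2)$ variables. We do not know whether a test with the same guarantee can be carried out at the cost of a few matrix factorizations.
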